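# EXACT CONVEX OPTIMIZATION IN DETERMINISTIC POLYNOMIAL TIME AFTER A SINGLE SMALL PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a Lipschitz convex function of $n$ variables whose values are available only approximately, from a deterministic oracle. We show that, on any given ball, $F$ is within $\varepsilon$ of a convex function $G$ with the following property. Every rational linear program, with $G(x)$ added to its objective or with a constraint $G(x)\le t$ for a rational $t$, can be solved exactly in rational numbers. The algorithm is deterministic, and its running time is polynomial in $n$, in the size of the input, and in $\log\frac1\varepsilon$. The function $G$ is fixed before the linear program is known. Neither separability nor differentiability of $F$ is required. It follows that every centered convex body given by a deterministic weak membership oracle is approximated by a convex body with deterministic oracle-polynomial algorithms for strong membership, separation, and optimization.

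**Key words.** Convex optimization, approximation oracle, exact solution, basis reduction, polynomial algorithm

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction.

In this paper, we show that a convex function which can be computed approximately is close to a convex function which can be optimized exactly. Let $F:\mathbb R^n\to\mathbb R$ be a Lipschitz convex function given by a deterministic approximation oracle. We construct one convex function $G$, within $\varepsilon$ of $F$ on a prescribed ball, for which all problems

$$\min\{G(x)+\ell(x,u)\mid (x,u)\in P\}\tag{1}$$

and

$$\min\{\ell(x,u)\mid (x,u)\in P,\ G(x)\le t\}\tag{2}$$

are exactly solvable in deterministic oracle-polynomial time. Here $P$ is any rational polyhedron, $u$ is a vector of any number of additional variables, $\ell$ is a rational linear function, and $t$ is a rational number. We assume no constraint qualification.

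The order of the quantifiers is essential. An approximate solution of one instance is easily made exact by perturbing that instance. We need a single perturbation that serves all constraints and all linear terms at once. Answers computed in separate runs, without shared memory or random bits, must refer to the same convex function. Such consistency is needed, for example, in Vickrey–Clarke–Groves mechanisms, which can lose truthfulness when an approximate optimum replaces the exact one; see Nisan and Ronen [13].

For $F$ itself, exact rational solutions need not exist. Optimal solutions of semidefinite programs can have large algebraic degree (Nie, Ranestad, and Sturmfels [12]), and exact semidefinite feasibility is at least as hard as comparing numbers given by arithmetic circuits (Tarasov and Vyalyi [16]). Grötschel, Lovász, and Schrijver [6] distinguish weak problems, which allow an error, from strong problems, which do not. Their theory solves weak problems for convex bodies and strong problems for rational polyhedra. Faster reductions between weak problems are due to Lee, Sidford, and Vempala [9]. Our result passes from weak to strong problems at the price of one small change of the body.

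Our starting point is the paper of Chubanov [4] on separable convex optimization. Theorem 2 of [4] converts an approximation oracle for a convex function of one variable into an exact oracle for a nearby convex function. It adds a small quadratic term, which absorbs the errors of the oracle, and interpolates on a grid. Corollary 13 of [4] then minimizes a sum of such functions exactly under linear constraints. We retain the idea of absorbing errors by curvature. The grid, however, is of no use without separability. The minimum of the convex interpolant is the minimum over the grid points. For the grid of step $1/k$ and the convex function

$$\sum_j kx_j(kx_j-1)+(k\,a^Tx-b)^2,$$

this minimum is zero if and only if some of the numbers $a_j$ sum to $b$. So it is NP-hard to compute.

Another approach is to approximate the epigraph by a linear program of polynomial size. Ben-Tal and Nemirovski [2] do so for conic quadratic problems. Braun, Fiorini, Pokutta, and Steurer [3] prove that this already fails for some spectrahedra.

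Kerger, Molinaro, Jiang, and Basu [8] correct the answers of an inexact first-order oracle during the run of an algorithm so that they agree with some convex function. That function depends on the queries made. Independence of the history of queries is the requirement studied in local reconstruction, for instance by Saks and Seshadhri [14] for monotone functions. Approximation by smooth convex functions is well understood, see Azagra [1], but does not give exact computation. We know of no earlier deterministic polynomial construction for (1) or (2) that applies to general convex functions of a variable number of variables.

Our method goes back to Stäckel [15] and Franklin [5], who prescribed the behavior of a function on a countable dense set by an infinite series of small corrections. Treating the instances one after another in this way would require exponentially many corrections before a given instance is reached. We treat all instances of a given size simultaneously. The difficulty is that their solutions are unknown and may lie arbitrarily close to each other. We show that the solutions form well-separated clusters, that one rational point can serve a whole cluster, and that the cluster near a given point can be found in polynomial time. The last step uses basis reduction [10] to detect approximate integer relations, as in Håstad, Just, Lagarias, and Schnorr [7].

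## 2. Convex problems with an approximation oracle.

By $size$ we mean binary size, and $\|\cdot\|$ is the Euclidean or the spectral norm. The size of a rational affine subspace $E$ is that of a system of equations defining it, and $\operatorname{lin}E$ is the linear subspace parallel to $E$.

We are given $n$, positive integers $\Lambda$ and $R$, and a rational $\varepsilon\in(0,1]$. The function $F:\mathbb R^n\to\mathbb R$ is convex and $\Lambda$-Lipschitz, and $|F(0)|\le\Lambda$. Put

$$s_0=n+size(\Lambda)+size(R)+size(\varepsilon).$$

An *approximation oracle* receives a rational point $x$ and an integer $k\ge0$. It returns an integer multiple of $2^{-k}$ within $2^{-k}$ of $F(x)$. The size of this query is $size(x)+k$. As in [4], the oracle is deterministic: a repeated query receives the same answer. Running times count an oracle call as one step, in addition to writing the query and reading the answer.

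We use three known results.

**(T1)** Let a convex function be given by an approximation oracle, together with a Lipschitz bound near a nonempty rational polytope. A point of the polytope whose value is within $\delta$ of the minimum can be found in deterministic time polynomial in the size of these data and $\log\frac1\delta$. This is [6, Theorem 4.3.13], applied in the affine hull of the polytope. For a $\mu$-strongly convex function, the point found is within $\sqrt{2\delta/\mu}$ of the minimizer.

**(T2)** A fraction with denominator at most $Q$ that is closest to a given rational number can be found in polynomial time [6, Section 5.1]. In particular, a fraction with denominator at most $Q$ can be recovered from an approximation with error less than $1/(2Q^2)$.

**(T3)** Given a basis of a rational lattice of rank at most $m+1$, one can find in polynomial time a basis $b_1,b_2,\dots$ whose Gram–Schmidt vectors satisfy $\|b_j\|\le2^{m/2}\|b_i^*\|$ for $j\le i$ [10]. For a number $B$, let $k$ be the last index with $\|b_k^*\|\le B$, or zero if there is none. Then $b_1,\dots,b_k$ have norms at most $2^{m/2}B$, and their span contains every lattice vector of norm at most $B$.

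We first make $F$ smooth and strongly convex. Let $\tau=\varepsilon/\Lambda^2$, $\mu=\varepsilon/(2R^2)$, and

$$G_0(x)=\min_{\xi}\left\{F(\xi)+\frac{\|x-\xi\|^2}{2\tau}\right\}+\mu\|x\|^2 .$$

The first term is the Moreau envelope of $F$ [11]. It is convex and lies between $F-\varepsilon/2$ and $F$. Its gradient is $(1/\tau)$-Lipschitz and equals $(x-\xi(x))/\tau$, where the minimizer $\xi(x)$ satisfies $\|x-\xi(x)\|\le\tau\Lambda$.

Put $m=2n+1$. The *jet* of a differentiable function $G$ at $x$ is

$$J_G(x)=(x,\nabla G(x),G(x))\in\mathbb R^m .$$

A *jet oracle* is a deterministic approximation oracle for the components of $J_G$. Applying (T1) to approximate $\xi(x)$, we obtain a polynomial-time jet oracle for $G_0$.

For a twice continuously differentiable function $\beta$, let $\|\beta\|_{C^2}$ be the supremum of $|\beta|$, $\|\nabla\beta\|$, and $\|\nabla^2\beta\|$ over $\mathbb R^n$. If $\|G-G_0\|_{C^2}\le\mu$, then $G$ is $\mu$-strongly convex and $\nabla G$ is Lipschitz with constant $L=1/\tau+3\mu$. Since $\mu\le\varepsilon/2$, such a function also satisfies

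$$G(x)\ge F(x)-\varepsilon\ \text{ for all }x,\qquad G(x)\le F(x)+\varepsilon\ \text{ for }\|x\|\le R.\tag{3}$$

Let $N_0=4s_0$, so that $2^{1-N_0}\le\mu$. We call a pair $(G,N)$ *regular* if $N\ge N_0$ is an integer, $G$ has a jet oracle, and $\|G-G_0\|_{C^2}\le\mu-2^{-N}$.

When $N$ is fixed, a number is *moderate* if its absolute value is at most $2^{N^{O(1)}}$. All constants hidden in $O(1)$ are absolute, so an algorithm can always use an explicit bound $2^{N^c}$ for such a number. The numbers $L$ and $1/\mu$ are moderate. So are the norm and the Lipschitz constant of $J_G$ on a ball of moderate radius about the origin.

We say that $G'$ is an *$N$-modification* of $G$ if $\|G'-G\|_{C^2}\le2^{-N}$ and $G'$ has a jet oracle of the following kind. It answers a query of size $s$ using $N^{O(1)}$ calls to the jet oracle of $G$, each of size at most $s+N^{O(1)}$, and $(s+N)^{O(1)}$ other operations. Note that the number of calls does not depend on $s$.

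## 3. Local corrections at rational points.

The construction rests on the following observation. A point $x$ minimizes $G(x)-c^Tx$ over an affine subspace $E$ if and only if its jet belongs to

$$E\times\bigl(c+(\operatorname{lin}E)^\perp\bigr)\times\mathbb R.\tag{4}$$

This is a rational affine subspace. We can therefore make the minimizer rational by adding a small bump to $G$, so that the new function has a prescribed rational jet in (4). If the jets of several instances are too close for separate bumps, their subspaces almost meet. Since the coefficients are bounded, the subspaces do meet, and we can pass to their intersection. This lowers the dimension, so it happens at most $m$ times.

An *equation* is a vector $(a,b)\in\mathbb Z^m\times\mathbb Z$, read as $a^Tz+b=0$. Its norm is $\|(a,b)\|$, and its *residual* at $z$ is $|a^Tz+b|$. A *flat* is a nonempty solution set of a system of equations. Its *height* is the least $B\ge1$ such that it is defined by equations of norm at most $B$. We denote by $E(M)$ and $Y(M)$ the projections of a flat $M$ onto the first and the second group of $n$ coordinates.

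**Lemma 1.** *Let $B\ge1$ and $T=2m^2B^{2m+1}$. If equations of norm at most $B$ have residuals at most $\eta<1/T$ at $z$, then they define a flat at distance at most $T\eta$ from $z$.*

*Proof.* Choose a maximal subsystem whose vectors $a$ are linearly independent. If it is empty, all the equations are zero. Otherwise, choose a maximal nonsingular square submatrix of its coefficient matrix, with determinant $D$. By Hadamard's inequality, $1\le|D|\le B^m$, and the entries of the inverse are at most $B^m$ in absolute value. Hence the subsystem has a solution $z'$ with $\|z'-z\|\le m^2B^m\eta$.

Every other vector $a$ is a combination of the chosen ones with coefficients in $\frac1D\mathbb Z$. So the residual of its equation at $z'$ is an integer multiple of $1/|D|$. This residual is at most $2m^2B^{m+1}\eta<B^{-m}$, and is therefore zero. ∎

We represent a flat $M$ by the Hermite normal form of the lattice of all equations valid on it. This representation is unique and computable in polynomial time [6, Section 5.4]. Apply (T3) to it, and let $h(M)$ be the maximum of $1$ and the norms of the resulting vectors. Any system defining $M$ spans all valid equations, so

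$$\operatorname{height}(M)\le h(M)\le2^m\operatorname{height}(M).\tag{5}$$

Fix a regular pair $(G,N)$ and a moderate positive integer $H$. Put

$$H_d=2^m4^{m(m-d)}H,\qquad d=0,\dots,m.$$

A *test system* consists of a class of flats, called *admissible*, and a set $Z(M)$ for every admissible flat $M$ of height at most $H_0$. Admissibility must be decidable in polynomial time, and every flat contained in an admissible flat must be admissible. Let $\Gamma$ be the union of the sets $Z(M)$. For some moderate positive integer $\kappa$, we require the following.

**(Z1)** The set $Z(M)$ consists of at most two jets $J_G(x)$ with $x\in E(M)$. They have norms at most $\kappa$ and are at least $1/\kappa$ apart.

**(Z2)** If $z\in\Gamma$ and $\operatorname{dist}(z,M)\le1/\kappa$, then some point of $Z(M)$ is within $\kappa\operatorname{dist}(z,M)$ of $z$.

**(Z3)** A deterministic procedure, given $M$ and $k$, lists the points of $Z(M)$ with error at most $2^{-k}$. It runs in time $(N+k)^{O(1)}$ and uses the jet oracle of $G$.

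Two test systems will be constructed in Section 4. For now, fix one, and fix a rational $\delta\in(0,2^{-N}]$ such that $1/\delta$ is moderate. Let the moderate integer $\lambda\ge1$ be a Lipschitz constant of $J_G$ on the ball of radius $\kappa+1$. Take $T$ from Lemma 1 with $B=2^mH_0$. Choose a moderate integer

$$\Theta\ge\max\{12\kappa^2T^2,\ 2000\lambda/\delta\},$$

and put $\rho_d=\Theta^{-2(d+1)}$ for $d=-1,0,\dots,m$.

For $z\in Z(M)$, let $\tilde z$ be the approximation returned by (Z3), with a fixed $k$ such that

$$\|\tilde z-z\|\le\rho_m^4/(4\lambda).$$

It depends only on the pair $(M,z)$. Below, $d$ and $d'$ always denote the dimensions of $M$ and $M'$. Call $(M,z)$ *active* if

$$h(M)\le H_d\quad\text{and}\quad\operatorname{dist}(\tilde z,M)\le2\rho_d .$$

These conditions can be checked exactly. The second one holds if $\operatorname{dist}(z,M)\le\rho_d$, and it implies $\operatorname{dist}(z,M)\le3\rho_d$.

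For active pairs, write $(M',z')\preceq(M,z)$ if $M'\subseteq M$ and $\|z-z'\|\le1/(2\kappa)$. If $M'\subseteq M$, then $\operatorname{dist}(z',M)\le3\rho_{d'}$. By (Z2), $z'$ is then within $3\kappa\rho_{d'}$ of a point of $Z(M)$. So (Z1) gives

$$\|z-z'\|\le3\kappa\rho_{d'}\le\frac1{4\kappa}\qquad\text{or}\qquad\|z-z'\|\ge\frac3{4\kappa}.\tag{6}$$

It follows that $\preceq$ is a partial order and that it can be decided from $\tilde z$ and $\tilde z'$. There are finitely many active pairs. We call the minimal ones *sites*.

The following procedure is used to find sites.

> **Procedure for the set $D_d(q)$, where $q\in\mathbb Q^m$**
>
> Form the lattice of the vectors $\left(a,\ b,\ \dfrac{a^Tq+b}{2\Theta\rho_d}\right)$, $(a,b)\in\mathbb Z^{m+1}$;
>
> Find $b_1,\dots,b_k$ by (T3) with $B=2H_d$;
>
> Return the solution set of the $k$ corresponding equations $(a,b)$.

**Lemma 2.** *(i) Distinct sites $(M,z)$ and $(M',z')$ with $d\le d'$ satisfy $\|z-z'\|>\Theta\rho_d$.*

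*(ii) Given a rational point $q$ of size $N^{O(1)}$, one can compute in time $N^{O(1)}$ a list of sites that includes every site $(M,z)$ with $\|q-z\|\le\Theta\rho_d$.*

*Proof.* Put $\eta_d=3T\Theta\rho_d$. We first prove the following claim.

*If $(M,z)$ is a site, then every equation of norm at most $2^mH_d$ with residual at most $\eta_d$ at $z$ is valid on $M$.*

Add this equation to a system of equations of norm at most $H_d$ that defines $M$. All residuals at $z$ are at most $\eta_d$, and

$$T\eta_d\le\frac{\Theta^2\rho_d}{4\kappa^2}=\frac{\rho_{d-1}}{4\kappa^2}<1 .$$

By Lemma 1, the enlarged system defines a flat $M'\subseteq M$ within $\rho_{d-1}/(4\kappa^2)$ of $z$. This flat is admissible. Suppose that $M'\ne M$. Then $d'<d$, and (5) gives $h(M')\le4^mH_d\le H_{d'}$. By (Z2), some $z'\in Z(M')$ is within $\rho_{d-1}/(4\kappa)$ of $z$. Thus $\operatorname{dist}(z',M')\le\rho_{d-1}\le\rho_{d'}$. The pair $(M',z')$ is active and strictly precedes $(M,z)$. This contradiction proves the claim.

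To prove (i), suppose that $\|z-z'\|\le\Theta\rho_d$. The flat $M'$ is defined by equations of norm at most $H_{d'}\le H_d$. Their residuals at $z$ are at most $H_d(\Theta+3)\rho_d\le\eta_d$. By the claim, $M\subseteq M'$. Since $\Theta\rho_d\le1/(2\kappa)$, we have $(M,z)\preceq(M',z')$. By minimality, the two sites coincide.

Next we show that

$$D_d(q)=M\quad\text{if }(M,z)\text{ is a site and }\|q-z\|\le\Theta\rho_d.\tag{7}$$

We have $\operatorname{dist}(q,M)\le2\Theta\rho_d$. Hence the defining equations of $M$ of norm at most $H_d$ give lattice vectors of norm at most $2H_d$. These lie in the span of $b_1,\dots,b_k$, so $D_d(q)\subseteq M$. Conversely, $\|b_j\|\le2^{m/2+1}H_d\le2^mH_d$ for $j\le k$. The corresponding equation has norm at most $2^mH_d$. Its residual is at most $2^{m+1}H_d\Theta\rho_d$ at $q$, and hence at most $3\cdot2^mH_d\Theta\rho_d\le\eta_d$ at $z$. By the claim, it is valid on $M$. This proves (7).

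We can now test whether an active pair $(M,z)$ is a site. If it is not, some site $(M',z')$ strictly precedes it. By (6), $\|\tilde z-z'\|\le4\kappa\rho_{d'}\le\Theta\rho_{d'}$, and (7) gives $M'=D_{d'}(\tilde z)$. So it suffices to examine the active pairs whose flats are among $D_0(\tilde z),\dots,D_{d-1}(\tilde z)$.

To prove (ii), compute the active pairs whose flats are among $D_0(q),\dots,D_m(q)$, and retain the sites. By (7), the list has the required property. The computation takes $O(m^2)$ basis reductions and calls to (Z3), all on data of size $N^{O(1)}$. ∎

We now place one bump at every site.

**Lemma 3.** *There is an $N$-modification $G'$ of $G$ with $\|G'-G\|_{C^2}\le\delta$ and the following properties.*

*(i) $G'=G$ outside the $\delta$-neighborhood of $\{x\mid J_G(x)\in\Gamma\}$.*

*(ii) Let $S$ be an admissible flat of height at most $H$, and let $J_G(x^0)\in S\cap\Gamma$. Then there are a flat $M\subseteq S$, a jet $J_G(x)\in Z(M)$, and a point $p$ with*

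$$\|p-x^0\|\le\delta,\qquad p\in E(M),\qquad\nabla G'(p)\in Y(M),$$

*such that $J_{G'}(p)$ is rational of size $N^{O(1)}$. If $G(x)$ is a fraction with denominator at most $H$, then $G'(p)=G(x)$.*

*Proof. The bumps.* Consider a site $(M,z)$, where $z=J_G(x)$ and $\tilde z=(\tilde x,\tilde y,\tilde w)$. Define $p$, $y$, and $w$ as follows.

- $p$ is the orthogonal projection of $\tilde x$ onto $E(M)$.
- $y$ is the second group of coordinates of the orthogonal projection of $\tilde z$ onto $M$.
- $w$ is the fraction with denominator at most $\rho_m^{-2}$ obtained from $\tilde w$ by (T2).

These rational data have size $N^{O(1)}$ and depend only on the site. Since $x\in E(M)$, they satisfy

$$\|p-x\|\le\rho_m^2/\lambda,\qquad\|y-\nabla G(x)\|\le3\rho_d,\qquad|w-G(x)|\le\rho_m^2 .$$

If $G(x)$ has denominator at most $H\le\rho_m^{-2}$, then $w=G(x)$.

Put $r=\Theta\rho_d/(8\lambda)$, so that $\rho_d\le r\le1/\Theta$. Let $\chi(v)=\max\{0,1-\|v\|^2\}^3$ and

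$$\beta(\xi)=\Bigl(w-G(p)+(y-\nabla G(p))^T(\xi-p)\Bigr)\,\chi\!\left(\frac{\xi-p}{r}\right).$$

The coefficients of $\beta$ may be irrational, but the jet of $G+\beta$ at $p$ is exactly $(p,y,w)$.

The function $\chi$ is twice continuously differentiable, with $\|\nabla\chi\|\le6$ and $\|\nabla^2\chi\|\le30$. Also, $|w-G(p)|\le2\rho_d^2$ and $\|y-\nabla G(p)\|\le4\rho_d$. Therefore

$$\|\nabla^2\beta\|\le\frac{48\rho_d}{r}+\frac{30(2\rho_d^2+4\rho_dr)}{r^2}\le\frac{228\rho_d}{r}\le\delta .$$

Since $\beta$ vanishes outside a ball of radius $r\le1$, we get $\|\beta\|_{C^2}\le\delta$.

The support of $\beta$ lies within $2r\le\delta$ of $x$. For another site $(M',J_G(x'))$ with $d'\ge d$, Lemma 2(i) gives $\|x-x'\|>8r$. So the supports of the bumps are pairwise disjoint. Let $G'$ be the sum of $G$ and all the bumps. Then $\|G'-G\|_{C^2}\le\delta$, and (i) holds.

*Property (ii).* By (Z2), $z^0=J_G(x^0)$ belongs to $Z(S)$. By (5), $h(S)\le2^mH$. Hence $(S,z^0)$ is active, and some site $(M,z)$ precedes it or equals it. By (6), the point $p$ of this site satisfies $\|p-x^0\|\le3\kappa\rho_0+\rho_m^2\le\delta$. The other assertions hold by construction.

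*The oracle.* Consider a query at $\xi$. If $\|\xi\|>\kappa+1$, no bump is involved. Otherwise, compute a point $q$ of size $N^{O(1)}$ within $\rho_m$ of $J_G(\xi)$. If $\xi$ is in the support of the bump of $(M,z)$, then

$$\|q-z\|\le\rho_m+2\lambda r\le\Theta\rho_d,$$

so Lemma 2(ii) finds this site. For every listed site, compute $p,y,w,r$ and test whether $\|\xi-p\|<r$. To answer the query, it remains to approximate $J_G(\xi)$ and, if a test succeeds, $J_G(p)$. This requires $N^{O(1)}$ digits more than were requested. Thus $G'$ is an $N$-modification of $G$. ∎

## 4. Construction by stages.

Consider a rational affine subspace $E\subseteq\mathbb R^n$, a rational vector $c$, and a rational number $t$. We define two kinds of *critical points* of $G$.

(a) The minimizer of $G(x)-c^Tx$ over $E$.

(b) The maximizer of $c^Tx$ over $\{x\in E\mid G(x)\le t\}$, provided that $\min_EG<t$ and $c$ is not orthogonal to $\operatorname{lin}E$.

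Both are unique by strong convexity. A critical point has *order* $N$ if each of $E$, $c$, and $t$ has size at most $N$.

Let $g(x)$ be the orthogonal projection of $\nabla G(x)$ onto $\operatorname{lin}E$. The point (b) is characterized by three conditions: $x\in E$, $G(x)=t$, and $g(x)$ is a positive multiple of the projection of $c$. Together with (4), this shows that a critical point remains critical for the same data when we pass to another strongly convex function with the same jet at that point. The jet at the point (b) belongs to the flat

$$S(E,c,t)=E\times\bigl(\mathbb Rc+(\operatorname{lin}E)^\perp\bigr)\times\{t\}.$$

We say that $G'$ *preserves jets of size $N$* if $J_{G'}(x)=J_G(x)$ whenever $J_G(x)$ is rational of size at most $N$.

**Lemma 4.** *Let $(G,N)$ be regular. There is an $N$-modification $G'$ that preserves jets of size $N$ and has rational jets of size $N^{O(1)}$ at all its critical points of kind (a) and order $N$.*

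*Proof.* Choose a moderate $H$ that bounds the heights of the flats (4) for data of size at most $N$. Let it also bound the heights and the denominators of all rational points of $\mathbb R^m$ of size at most $N$.

Call $M$ admissible if $\operatorname{lin}E(M)$ is orthogonal to $\operatorname{lin}Y(M)$. This property passes to subflats. Let $Z(M)=\{J_G(x_M)\}$, where $x_M$ minimizes $G(x)-y^Tx$ over $E(M)$ for some $y\in Y(M)$. By orthogonality, $x_M$ does not depend on the choice of $y$.

A flat of height at most $H_0$ contains a rational point of size $N^{O(1)}$. Strong convexity therefore gives a moderate bound on $\|x_M\|$. This proves (Z1), and (Z3) follows from (T1).

To check (Z2), let $J_G(x)\in\Gamma$ be at distance $\eta$ from $M$. Choose $x'\in E(M)$ and $y'\in Y(M)$ within $\eta$ of $x$ and $\nabla G(x)$. The vector $\nabla G(x_M)-y'$ is orthogonal to $x'-x_M$. Hence

$$\begin{aligned}\mu\|x'-x_M\|^2&\le(\nabla G(x')-\nabla G(x_M))^T(x'-x_M)\\&=(\nabla G(x')-y')^T(x'-x_M)\le(L+1)\eta\|x'-x_M\| .\end{aligned}$$

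Thus $\|x-x_M\|\le(1+(L+1)/\mu)\eta$. Since $J_G$ has a moderate Lipschitz constant on a ball containing all the points $x_M$, (Z2) holds with a moderate $\kappa$.

Apply Lemma 3 with $\delta=2^{-N}$. If $S$ is a flat (4), then $Z(S)\subseteq S$. The resulting point $p$ has its new jet in $S$, so it is the required critical point of $G'$. If $S=\{J_G(x)\}$ is a rational jet of size at most $N$, then $Z(S)=S$, and the flat $M$ of Lemma 3(ii) must be $S$. Hence $p=x$ and $J_{G'}(x)=J_G(x)$. ∎

Critical points of kind (b) become unstable when $E$ is almost tangent to the level set. The next lemma quantifies this.

**Lemma 5.** *Let $(G,N)$ be regular, let $\gamma=t-\min_EG>0$, and let $e\in\operatorname{lin}E$ be a unit vector. Let $x^+$ and $x^-$ maximize and minimize $e^Tx$ over $\{x\in E\mid G(x)\le t\}$. Then $\|x^+-x^-\|\ge2\sqrt{2\mu\gamma}/L$. Moreover, suppose that $x\in E$ and $\alpha=e^Tg(x)$ satisfy*

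$$\alpha\ge0,\qquad|G(x)-t|\le\eta,\qquad\|g(x)-\alpha e\|\le\eta .$$

*Then*

$$\|x-x^+\|\le\frac2\mu\left(1+\frac{L}{\sqrt{2\mu\gamma}}\right)\eta .$$

*If $\alpha\le0$ instead, the same bound holds for $x^-$.*

*Proof.* We have $g(x^\pm)=\pm\alpha^\pm e$ with $\alpha^\pm>0$. Strong convexity gives $\|g\|^2\ge2\mu(G-\min_EG)$ on $E$, so $\alpha^\pm\ge\sqrt{2\mu\gamma}$. The first assertion follows because $g$ is $L$-Lipschitz.

Put $v=x^+-x$ and $\omega=G(x)-t$. Strong convexity at $x$ and convexity at $x^+$ give

$$\alpha\,e^Tv\le-\omega+\eta\|v\|-\frac\mu2\|v\|^2,\qquad\alpha^+e^Tv\ge-\omega .$$

Multiply these inequalities by $\alpha^+$ and $\alpha$, respectively, and compare them. Since $|\alpha-\alpha^+|\le L\|v\|$, we obtain

$$\frac{\alpha^+\mu}{2}\|v\|^2\le\alpha^+\eta\|v\|+(\alpha-\alpha^+)\omega\le(\alpha^++L)\eta\|v\| .$$

This is the required bound. For $\alpha\le0$, replace $e$ by $-e$. ∎

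After Lemma 4 has been applied, the numbers $\min_EG$ are rational of bounded size. So $\gamma$ cannot be both positive and too small. This allows us to treat both kinds of critical points.

**Lemma 6.** *Let $(G,N)$ be regular. There is an $N$-modification $G'$ that preserves jets of size $N$ and has rational jets of size $N^{O(1)}$ at all its critical points of order $N$.*

*Proof. Preparation.* Choose a moderate $H\ge2^N$ that bounds the heights of the flats $S(E,c,t)$ for data of size at most $N$. Choose $N'=N^{O(1)}$, $N'\ge N+2$, such that $E(M)$ has size at most $N'$ for every flat $M$ of height at most $H_0$. Apply Lemma 4 with the parameter $N'$. Let $N''=N^{O(1)}$, $N''\ge N'$, bound the sizes of the resulting jets.

Let $X$ be the set of all rational points of $\mathbb R^n$ of size at most $N''$. Apply Lemma 4 once more, with a parameter $N^{O(1)}$ that is at least $N''$ and bounds the sizes of the subspaces $\{x\}$, $x\in X$. For the rest of the proof, $G$ denotes the function so obtained. It has the following properties.

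- Its jets at all points of $X$ are rational of size $N^{O(1)}$.
- Its critical points of kind (a) and order $N'$ belong to $X$.
- The original rational jets of size at most $N$ are unchanged, and their points belong to $X$.

The last modification will leave $G$ unchanged near $X$.

*The test system.* Call $M$ admissible if its last coordinate is a constant $t$ and the orthogonal projection of $Y(M)$ onto $\operatorname{lin}E(M)$ spans a space of dimension at most one. This property passes to subflats, because the projection onto a smaller subspace factors through the projection onto a larger one.

Let $M$ be admissible of height at most $H_0$, and write $E=E(M)$. Let $x_E\in X$ minimize $G$ over $E$, and put $\gamma=t-G(x_E)$. This number is rational of size $N^{O(1)}$ and can be computed exactly by (T1) and (T2).

If $E$ is a point or $\gamma\le0$, put $Z(M)=\emptyset$. Otherwise $1/\gamma$ is moderate. In that case choose, by a fixed rule, a nonzero rational $c\in\operatorname{lin}E$ of size $N^{O(1)}$ such that $M\subseteq S(E,c,t)$. Define $x^\pm$ as in Lemma 5 with $e=c/\|c\|$. Let $Z(M)$ consist of the jets at those of the points $x^+,x^-$ that do not belong to $X$. The points $x^\pm$ have moderate norms by strong convexity, and Lemma 5 bounds their distance from below. This proves (Z1).

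Fix a ball of moderate radius that contains $X$ and all the points $x^\pm$. Project a point $x$ of this ball onto $E$ and apply Lemma 5. We obtain a moderate $\kappa_1$ such that

$$\min_\pm\|x-x^\pm\|\le\kappa_1\operatorname{dist}\bigl(J_G(x),S(E,c,t)\bigr).\tag{8}$$

We claim that, for some $\sigma>0$ with moderate $1/\sigma$,

$$x^\pm\in X\quad\text{or}\quad\operatorname{dist}(x^\pm,X)\ge\sigma.\tag{9}$$

Indeed, suppose that $x\in X$ is within $\sigma$ of $x^+$. Then $J_G(x)$ is within a moderate multiple of $\sigma$ of $S(E,c,t)$. Both the jet and the flat are rational of size $N^{O(1)}$. For sufficiently small $\sigma$, the jet therefore belongs to the flat. By (8), $x$ is $x^+$ or $x^-$. Taking $\sigma$ below the separation bound of Lemma 5, we get $x=x^+$. The argument for $x^-$ is the same.

*Condition (Z2).* Let $J_G(x)\in\Gamma$ be at distance $\eta\le1/\kappa$ from $M$, where $\kappa$ is a sufficiently large moderate number. By (9), $\operatorname{dist}(x,X)\ge\sigma$.

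If $E$ were a point, we would have $\|x-x_E\|\le\eta<\sigma$, which is impossible. Suppose that $\gamma\le0$, and let $x'$ be the projection of $x$ onto $E$. Then

$$\frac\mu2\|x'-x_E\|^2\le G(x')-G(x_E)\le G(x')-t,$$

and the right-hand side is at most a moderate multiple of $\eta$. This again gives $\|x-x_E\|<\sigma$. So neither case occurs. Now (8) shows that $x$ is within $\kappa_1\eta<\sigma$ of $x^+$ or $x^-$. That point cannot belong to $X$, so its jet is in $Z(M)$. The Lipschitz bound for $J_G$ gives (Z2).

*Condition (Z3).* For $\nu\ge0$, let $x(\nu)$ minimize $G(x)-\nu c^Tx$ over $E$. Then $g(x(\nu))=\nu c$, and $x(\nu)$ is Lipschitz in $\nu$ with constant $\|c\|/\mu$. We have $G(x(0))<t$ and

$$G(x(\nu))\ge G(x_E)+\frac{\nu^2\|c\|^2}{2L},$$

so $G(x(\nu))>t$ for a moderate $\nu$. Bisection, with values approximated by (T1), finds $\nu\ge0$ with $|G(x(\nu))-t|\le\eta$ in time polynomial in $N$ and $\log\frac1\eta$. By Lemma 5, $x(\nu)$ approximates $x^+$. The point $x^-$ is found in the same way. By (9) and (T2), we can decide which of the two points belong to $X$.

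*The last modification.* Apply Lemma 3 with $\delta\le\min\{2^{-N-2},\sigma/2\}$, so small that $(L+1)\delta<\sqrt{2\mu\gamma}$ for all the positive numbers $\gamma$ above. The new function $G'$ coincides with $G$ near $X$. Hence it has the required property for kind (a) and preserves the original jets of size $N$. Also, $\min_EG'=\min_EG$ for every $E$ of size at most $N$.

Consider data $E,c,t$ of kind (b) and order $N$, and let $x^0$ be the corresponding critical point of $G$. If $x^0\in X$, its jet is rational and unchanged, so it is the critical point of $G'$. Otherwise $J_G(x^0)\in S\cap\Gamma$ for the admissible flat $S=S(E,c,t)$. For $M\subseteq S$, all jets in $Z(M)$ have last coordinate $t$. Lemma 3(ii) therefore gives a point $p$ whose jet $J_{G'}(p)$ is rational of size $N^{O(1)}$ and belongs to $S$. Moreover,

$$\|\nabla G'(p)-\nabla G(x^0)\|\le(L+1)\delta<\|g(x^0)\| .$$

Hence the projected gradient of $G'$ at $p$ is a positive multiple of the projection of $c$. So $p$ is the critical point of $G'$.

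Each of the three modifications has norm at most $2^{-N-2}$ and a parameter $N^{O(1)}$. Their composition is an $N$-modification. ∎

Let $C\ge2$ be an absolute integer such that the jets in Lemma 6 have size at most $N^C$.

> **Definition of $G$**
>
> **for** $k=0,1,2,\dots$
>
> &emsp; Let $G_{k+1}$ be obtained from $(G_k,N_k)$ by Lemma 6;
>
> &emsp; $N_{k+1}:=N_k^C$;
>
> $G:=\lim_{k\to\infty}G_k$.

All the pairs $(G_k,N_k)$ are regular, because $\sum_k2^{-N_k}\le2^{1-N_0}\le\mu$. For the same reason the limit exists, and

$$\|G-G_k\|_{C^2}\le2^{1-N_k}.\tag{10}$$

The functions $G_k$ are never stored. An algorithm recomputes only the bumps near the points it examines.

**Lemma 7.** *The function $G$ has a jet oracle that answers a query of size $s$ in time polynomial in $s_0+s$. Its jets at critical points of order $s$ are rational, and their sizes are bounded by a fixed polynomial in $s_0+s$.*

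*Proof.* Let $k$ be the first index with $N_k\ge s+3$. Then $N_k\le\max\{N_0,(s+3)^C\}$. By (10), a query about $G$ can be answered by a query about $G_k$ with two more digits, followed by rounding.

For an absolute constant $c_1\ge1$, a query about $G_{i+1}$ generates at most $N_i^{c_1}$ queries about $G_i$. Their sizes exceed its own by at most $N_i^{c_1}$. Since $N_{i+1}\ge N_i^2$, we have $\prod_{i<k}N_i\le N_k$. Every level of the recursion thus contains at most $N_k^{c_1}$ queries, each of size at most $s+2+N_k^{c_1}$. The other work per query is polynomial, and so is the oracle for $G_0$. This proves the first assertion.

By Lemma 6, the jet of $G_{k+1}$ at a critical point of order $s$ is rational of size at most $N_{k+1}$. All later stages preserve it, so it is a jet of $G$. The point is therefore the critical point of $G$ for the same data. In particular, $\min_EG=\min_EG_{k+1}$ for $E$ of size at most $s$. So the same data of order $s$ define critical points of kind (b) for both functions, and we have accounted for all critical points of $G$ of order $s$. ∎

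**Theorem 8.** *Let $F:\mathbb R^n\to\mathbb R$ be a $\Lambda$-Lipschitz convex function with $|F(0)|\le\Lambda$, given by a deterministic approximation oracle. There is a differentiable strongly convex function $G$ that satisfies (3) and depends only on the oracle and on $n,\Lambda,R,\varepsilon$. For this function, deterministic algorithms perform the following tasks in oracle time polynomial in $s_0$ and the size of their input.*

*(i) Given a rational $x$, compute $G(x)$ and $\nabla G(x)$ exactly. Both are rational.*

*(ii) Given rational $P$, $\ell$, and $t$, with $P$ described by linear inequalities, solve (1) and (2). That is, report that the problem is infeasible or unbounded, or return an exact rational optimal solution.*

*Proof.* The inequalities (3) follow from (10) with $k=0$. A rational point $x$ is the critical point of kind (a) for $E=\{x\}$. So (i) follows from Lemma 7 and (T2).

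To prove (ii), use linear programming to check whether $P$ is empty and whether it has a recession direction $(\mathbf 0,u)$ with $\ell(\mathbf 0,u)<0$. If $P$ is nonempty and has such a direction, then (1) is unbounded, and (2) is unbounded whenever it is feasible. Feasibility of (2) is decided by solving (1) with $\ell=0$ and applying (i).

Assume now that $P$ is nonempty and has no such direction. Then $\min\{\ell(x,u)\mid(x,u)\in P\}$ is a polyhedral convex function of $x$ that is finite on the projection of $P$. Since $G$ is strongly convex, (1) has an optimal solution, and so does (2) if it is feasible.

Let $(x^*,u^*)$ be optimal for one of the problems. Let $\hat E$ be the affine subspace defined by the constraints of $P$ that are tight at this point, and let $E$ be its projection onto the variables $x$. By convexity, the point remains optimal when $P$ is replaced by $\hat E$. Hence $\ell$ vanishes on the directions $(\mathbf 0,u)$ of $\hat E$. On $\hat E$ we can therefore write $\ell(x,u)=c_0-c^Tx$, where $E$, $c$, and $c_0$ have polynomial size.

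*Problem (1).* Here $x^*$ is a critical point of kind (a). By Lemma 7, it is rational with a known polynomial bound on its size. The vector $u^*$ solves a linear program determined by $x^*$, so it can also be chosen of polynomial size. Intersect $P$ with a box large enough to contain such a solution, and apply (T1). By strong convexity, a feasible point whose value is within $\delta$ of the optimum satisfies $\|x-x^*\|^2\le2\delta/\mu$. So (T2) recovers $x^*$ for a suitable $\delta$ of polynomial size. Linear programming then gives $u^*$.

*Problem (2).* If $c$ is orthogonal to $\operatorname{lin}E$, then $\ell$ is constant on $\hat E$. If $\min_EG=t$, then $x^*$ minimizes $G$ over $E$. In the remaining case, $x^*$ is a critical point of kind (b). In all three cases the optimal value $\theta^*$ is rational, with a known polynomial bound on its size.

For a rational $\theta$, we have $\theta^*\le\theta$ if and only if

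$$\min\{G(x)\mid(x,u)\in P,\ \ell(x,u)\le\theta\}\le t.\tag{11}$$

The left-hand side is a problem of the form (1), so (11) can be decided exactly. Bisection and (T2) give $\theta^*$. A minimizer in (11) for $\theta=\theta^*$ is an optimal solution of (2). ∎

If the oracle for $F$ is itself a polynomial algorithm, the algorithms of Theorem 8 run in polynomial time on an ordinary Turing machine.

## 5. Convex bodies and truthful mechanisms.

Let $K\subset\mathbb R^n$ be a convex body. We call it *centered* if it contains the ball of radius $1/\Lambda$ about the origin and is contained in the concentric ball of radius $R$, for given positive integers $\Lambda$ and $R$. A *weak membership oracle* [6] receives a rational point $y$ and a rational $\delta>0$. It correctly asserts either that $\operatorname{dist}(y,K)\le\delta$ or that the ball of radius $\delta$ about $y$ is not contained in $K$.

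**Corollary 9.** *Let $K$ be a centered convex body with a deterministic weak membership oracle, and let $\varepsilon\in(0,1)$ be rational. There is a convex body $K'$, depending only on the oracle and on $n,\Lambda,R,\varepsilon$, such that*

$$(1-\varepsilon)K\subseteq K'\subseteq K$$

*and the following problems are exactly solvable in deterministic oracle-polynomial time: testing a rational point for membership in $K'$, separating it from $K'$ if it is outside, and optimizing a rational linear function over $\{(x,u)\in P\mid x\in K'\}$ for any rational polyhedron $P$.*

*Proof.* The gauge $F(x)=\inf\{s>0\mid x\in sK\}$ is convex and $\Lambda$-Lipschitz. The two possible answers of the oracle imply $F(y)\le1+\Lambda\delta$ and $F(y)>1-\Lambda\delta$, respectively. Bisection on $s$, with $y=x/s$, therefore gives a deterministic approximation oracle for $F$.

Apply Theorem 8 with accuracy $\varepsilon/2$, and put

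$$K'=\{x\mid G(x)\le1-\varepsilon/2\}.$$

Both inclusions follow from (3). Membership is decided by computing $G(x)$. If $x\notin K'$, then $\nabla G(x)^T(\xi-x)<0$ for all $\xi\in K'$, which gives a separating hyperplane. The optimization problem has the form (2). ∎

For example, consider the positive semidefinite $k\times k$ matrices of trace one, with center $I/k$. Membership of a rational matrix in this set is decidable in polynomial time. Corollary 9 gives a convex subset that depends only on $k$ and $\varepsilon$ and contains every such matrix whose least eigenvalue is at least $\varepsilon/k$. Over this subset, every problem with rational linear constraints and a rational linear objective is exactly solvable in deterministic polynomial time, however degenerate the constraints are.

As a second application, suppose that an outcome $x\in K$ must be chosen for several agents. Agent $i$ reports a concave valuation $v_i$, written as the minimum of a list of rational affine functions, with $v_i(\mathbf 0)\ge0$. Its utility is its true value of the outcome minus its payment. A mechanism is *truthful* if no agent can ever increase its utility by a false report.

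**Corollary 10.** *For $K$ and $\varepsilon$ as in Corollary 9 and valuations as above, there is a deterministic truthful mechanism that runs in oracle-polynomial time and attains at least $1-\varepsilon$ times the maximum total value over $K$.*

*Proof.* We use the Vickrey–Clarke–Groves mechanism with the range $K'$; see [13]. Choose $x^*$ maximizing $\sum_jv_j$ over $K'$, and charge agent $i$

$$\max_{x\in K'}\sum_{j\ne i}v_j(x)-\sum_{j\ne i}v_j(x^*).$$

With one additional variable per agent, Corollary 9 computes the outcome and the payments exactly. Let $\bar v_i$ be the true valuation of agent $i$. Up to a term independent of its report, its utility is $\bar v_i(x^*)+\sum_{j\ne i}v_j(x^*)$. The set $K'$ does not depend on the reports, and a true report maximizes this expression over $K'$. So the mechanism is truthful.

If $x$ is optimal over $K$, then $(1-\varepsilon)x\in K'$. By concavity, $\sum_jv_j((1-\varepsilon)x)\ge(1-\varepsilon)\sum_jv_j(x)$. ∎

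## 6. Conclusions.

For a Lipschitz convex function with a deterministic approximation oracle, one perturbation, small on a prescribed ball, makes all the problems (1) and (2) exactly solvable in deterministic oracle-polynomial time. So the passage from approximate values to exact solutions, carried out in [4] for separable functions, does not depend on separability. The solutions are exact for $G$, and we make no claim about exact feasibility for the original function or body. The degree of the polynomial is large, and we have not tried to reduce it.

One difference from the separable case remains. The function constructed in [4] is piecewise linear and uses the oracle at a single accuracy. Ours is strongly convex and asks for more digits as the linear data become longer. We do not know whether a deterministic polynomial construction in arbitrary dimension can work with an accuracy fixed in advance.
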